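# Role-Exchanging Relaxation and the Smallest Discount Factor of a Two-Player Zero-Sum Stochastic Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discounted two-player zero-sum stochastic games. Successive relaxation replaces such a game by another of the same size that has the same value and, if every action pair has a self-loop, a smaller discount factor. We ask how small the discount factor can be made by any replacement that is no larger, allowing arbitrary differentiable transformations of payoffs and values. We prove that the possible replacements are exactly those built from three operations: a relaxation matrix, weights of product form on the actions, and an exchange of the agents' roles at a set of states. The exchange corresponds to a negative relaxation parameter. There are games with $2N$ states whose discount factor $\alpha$ cannot be lowered without it and falls to $\alpha/(N-1)$ with it. For a given set of exchanged states, a convex program gives the smallest discount factor. Choosing the set is intractable: it is NP-hard to distinguish games whose discount factor cannot be lowered at all from games in which it can be lowered to $\varepsilon\alpha$, for any fixed $\varepsilon\in(0,1)$. Each replacement also yields a minimax Q-learning algorithm, which converges almost surely with no boundedness assumption.

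## I. Introduction

In a two-player zero-sum stochastic game, two agents repeatedly choose actions in a common state. The actions determine a payment from the second agent to the first, and the law of the next state. The first agent maximizes the expected discounted sum of the payments and the second minimizes it. With a known model, the resulting min-max value can be computed by value iteration [1]. With sampled transitions, it can be learnt by minimax Q-learning [2]. Both methods slow down as the discount factor $\alpha$ approaches one.

In [3], Diddigi, Kamanchi and Bhatnagar apply successive relaxation to these methods, with a parameter
$$0<w\le w^*=\min_{i,u,v}\frac1{1-\alpha p(i|i,u,v)}.$$
They observe in their Section V that the relaxed operator belongs to a second game. That game has the same states, actions and value, and its discount factor is $1-w+w\alpha$. Its transitions do not depend on the payoffs. Nothing is gained if even one action pair has no self-loop.

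In this work, we ask *which games can play the part of this second game, and how small their discount factor can be*. The answer involves negative relaxation parameters. The identity $\mathrm{val}[wA]=w\,\mathrm{val}[A]$ is stated in [3, Lemma 2] for all real $w$, but it is valid, and is used there, only for $w\ge0$. For $w<0$ it becomes valid once the agents exchange roles. Exchanging them everywhere changes nothing. Exchanging them at only some states turns out to be useful.

We now discuss earlier transformations. Successive relaxation for Markov decision processes (MDPs) is studied in [4] and is combined with Q-learning in [5]. Diagonal scalings and other equivalent forms of an MDP appear in [6], [7]. In [8], scalings and a change of variables based on return times are applied to perfect-information games. The closest work is that of Morris [9], who computes a canonical form of an MDP under changes of basis. The smallest discount factor obtainable by a change of basis is given by a linear program, see [9] and [10, eq. (3)]. In [10], sign changes of rows and columns are also considered, and perfect-information games are characterized as complementarity problems. In [11], the MDP kernels that have the same optimal actions for all rewards, at a common discount factor, are characterized. Linear maps between occupancy measures are studied in [12].

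The contributions of this paper are the following.

- We classify all games, no larger than a given one, to which it can be reduced by differentiable maps. They are exactly its *signed relaxations* (Theorem 3).
- We express the smallest discount factor as a minimum of convex programs, one for each set of exchanged states (Theorem 4).
- We show that exchanging roles can divide the discount factor by an arbitrarily large number in games where every role-preserving reduction, including those of [3], [4], [6], [9], gains nothing (Theorem 5).
- We prove that it is NP-hard to distinguish no gain from an arbitrarily large constant gain (Theorem 6). This contrasts with the linear program for MDPs.
- We give a convergent minimax Q-learning algorithm for every signed relaxation. A special case removes the boundedness assumption of [3] (Theorem 2).

Theorems 3, 5 and 6 are the main results and are, to our knowledge, new. Theorem 4 adapts the canonical form of [9] to signs and product weights. Theorem 2 uses standard stochastic approximation arguments.

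## II. Background and Preliminaries

The given game has a finite state set $S$, finite action sets $U,V$ with $|U|,|V|\ge2$, transition probabilities $p(j|i,u,v)$ and discount factor $\alpha\in(0,1)$. We regard the payoff vector $r$, indexed by the triples $e=(i,u,v)$, as a variable. For any vector $r$ indexed by triples, $r(i)$ denotes its matrix of entries at state $i$.

Inequalities are entrywise, $\|\cdot\|$ is the max-norm and $\rho$ is the spectral radius. For a matrix $A$ and probability vectors $x,y$, let
$$\mathrm{val}[A]=\mathrm{val}_{+}[A]=\max_x\min_y x^TAy,\qquad \mathrm{val}_{-}[A]=\mathrm{val}[A^T]=-\mathrm{val}[-A].$$
Both functions are monotone, are 1-Lipschitz and commute with the addition of a constant.

As in [1], we allow games that may stop. A *model* consists of finitely many states, finite action sets at each state, and a matrix $P\ge0$ whose rows are indexed by triples and whose columns are indexed by states. The largest row sum of $P$ is the *discount factor* of the model and must be less than one. The given game has $P=\alpha p$.

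Let $(Ez)(i,u,v)=z(i)$ and $M=E-P$. By [1], the min-max value $J(r)$ is the unique vector $J$ such that
$$\mathrm{val}[(r-MJ)(i)]=0\quad\text{for all states } i.\tag{1}$$

A *selection* $\pi$ is a set containing one triple for each state, that is, a pair of pure stationary policies. A subscript $\pi$ keeps the corresponding rows. Thus $M_\pi=I-P_\pi$ and $M_\pi^{-1}\ge I$.

**Definition 1.** A model with value function $\bar J$ is a *reduction* of the given game if it has at most $|S|$ states and at most $|S||U||V|$ triples, and there are differentiable maps $\Lambda,\Phi$ such that
$$J(r)=\Phi\big(\bar J(\Lambda(r)),\,r\big)\quad\text{for all }r.\tag{2}$$
We write $\alpha^*$ for the infimum of the discount factors of all reductions.

The maps may depend on $p$ and $\alpha$ in any way. Both restrictions in the definition are needed. With Lipschitz maps, one could take $\Phi(z,r)=J(r)$. With more actions, one could merge $k$ stages into one and obtain the discount factor $\alpha^k$.

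**Definition 2.** Let $W$ be a real $|S|\times|S|$ matrix and let
$$\theta(i,u,v)=s_i\,a_i(u)\,b_i(v),\qquad s_i\in\{+1,-1\},\quad a_i(u),b_i(v)>0.\tag{3}$$
Put $\Theta=\mathrm{diag}(\theta)$. The pair $(\theta,W)$ is a *signed relaxation* with signs $s$ and factor $\beta$ if
$$\bar P=E-\Theta MW\tag{4}$$
is nonnegative and has largest row sum $\beta<1$. Its model has the matrix $\bar P$, with the roles exchanged wherever $s_i=-1$. At such a state, the maximizer chooses $v$ and the minimizer chooses $u$.

The construction of [3] is the case $\theta\equiv w$, $W=I$.

## III. The Proposed Algorithm

Algorithm 1 describes one iteration of minimax Q-learning for a signed relaxation $(\theta,W)$. It uses samples from the given game only.

---

**Algorithm 1: Signed minimax Q-learning**

**Input:** the signs $s$; the pair $(\theta_n,W_n)$, equal to $(\theta,W)$ or to an estimate of it; payoffs $r$; next states $Y_n(e)\sim p(\cdot|e)$; step-sizes $\gamma_n(e)\in[0,1]$; the table $Q_n$.

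1. Set $z_n(i)=\mathrm{val}_{s_i}[Q_n(i)]$ for all $i$, and $J_n=W_nz_n$.
2. For each $e=(i,u,v)$, set $d_{n+1}(e)=\theta_n(e)\big(r(e)+\alpha J_n(Y_n(e))-J_n(i)\big)+z_n(i)$.
3. For each $e$, set $Q_{n+1}(e)=(1-\gamma_n(e))Q_n(e)+\gamma_n(e)d_{n+1}(e)$.
4. Return $Q_{n+1}$.

---

**Remark 1.** For $\theta_n\equiv w$ and $W_n=I$, this is the algorithm of [3]. The asynchronous version is obtained by setting $\gamma_n(e)=0$ for the triples not sampled at time $n$.

**Remark 2.** The value estimate is $J_n$. If $(\bar x,\bar y)$ is optimal for $\mathrm{val}_{s_i}[Q_n(i)]$, the policy estimates at $i$ are $x(u)\propto a_i(u)\bar x(u)$ and $y(v)\propto b_i(v)\bar y(v)$.

## IV. Convergence Analysis

We begin with a signed form of the classical fact that scaling rows and columns preserves fairness of a matrix game.

**Lemma 1.** *Let $\bar A(u,v)=s\,a(u)b(v)A(u,v)$ with $a,b>0$ and $s=\pm1$. Then $\mathrm{val}_s[\bar A]=0$ if and only if $\mathrm{val}[A]=0$. In that case, the rule in Remark 2 maps optimal pairs of $\bar A$ to optimal pairs of $A$.*

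*Proof.* The matrix $A$ has value zero with optimal pair $(x,y)$ exactly when $x^TA\ge0$ and $Ay\le0$. For $\mathrm{val}_s[\bar A]$, the conditions are $s\bar x^T\bar A\ge0$ and $s\bar A\bar y\le0$. The rule in Remark 2 turns one system into the other. ∎

For a signed relaxation, define $HQ=\Theta r+\bar Pz$, where $z(i)=\mathrm{val}_{s_i}[Q(i)]$.

**Lemma 2.** *$H$ is a max-norm contraction with factor $\beta$. Let $Q^\dagger$ be its fixed point and $z^\dagger(i)=\mathrm{val}_{s_i}[Q^\dagger(i)]$. Then $J(r)=Wz^\dagger$. In particular, the model of a signed relaxation is a reduction.*

*Proof.* The contraction property follows from $\bar P\ge0$ and the Lipschitz property of $\mathrm{val}_\pm$. By (4),
$$Q^\dagger-Ez^\dagger=\Theta(r-MWz^\dagger).$$
At each state $i$, the left side has $\mathrm{val}_{s_i}$ equal to zero. Lemma 1 and (1) give $J(r)=Wz^\dagger$. Since $z^\dagger=\bar J(\Theta r)$, this is an identity of the form (2). ∎

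We use the following case of [13, Proposition 4.5].

**Theorem 1.** *Let $H$ be a max-norm contraction, and let*
$$Q_{n+1}(e)=(1-\gamma_n(e))Q_n(e)+\gamma_n(e)\big((HQ_n)(e)+\xi_n(e)+\zeta_n(e)\big).$$
*Let $\mathcal F_n$ be the history before $\xi_n$ is drawn. Suppose that, almost surely,*

- *$\sum_n\gamma_n(e)=\infty$ and $\sum_n\gamma_n(e)^2<\infty$ for all $e$;*
- *$\mathbb E[\xi_n|\mathcal F_n]=0$ and $\mathbb E[\xi_n(e)^2|\mathcal F_n]\le C(1+\|Q_n\|^2)$ for a constant $C$;*
- *$\|\zeta_n\|\le\eta_n(1+\|Q_n\|)$ with $\eta_n\to0$.*

*Then $Q_n$ converges almost surely to the fixed point of $H$.*

**Theorem 2.** *In Algorithm 1, let $\gamma_n,\theta_n,W_n$ be $\mathcal F_n$-measurable, and let $Y_n(e)$ have conditional law $p(\cdot|e)$. Suppose that the step-sizes are as in Theorem 1. Suppose also that $(\theta_n,W_n)$ is bounded by a constant and converges almost surely to a signed relaxation with signs $s$ and factor $\beta$. Then $Q_n\to Q^\dagger$ and $J_n\to J(r)$ almost surely.*

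*If $(\theta_n,W_n)$ is constant and $\gamma_n\equiv1/(n+1)$, then $\|J_n-J(r)\|=O(n^{-\kappa})$ almost surely for every $0<\kappa<\min\{1/2,1-\beta\}$.*

*Proof.* Write $d_{n+1}=HQ_n+\xi_n+\zeta_n$, where $\xi_n=d_{n+1}-\mathbb E[d_{n+1}|\mathcal F_n]$ and
$$\zeta_n=(\Theta_n-\Theta)r-(\Theta_nMW_n-\Theta MW)z_n.$$
We have $\|z_n\|\le\|Q_n\|$ and $\|\xi_n\|\le2\|\theta_n\|\|W_n\|\|Q_n\|$. Hence Theorem 1 applies.

The rate is of the type found in [14]. Under its hypotheses, $Q_n=\frac1n\sum_{k<n}(HQ_k+\xi_k)$. The iterates converge, so the martingale series $\sum_k(k+1)^{\kappa-1}\xi_k$ has summable conditional variances and converges almost surely. By Kronecker's lemma, $\frac1n\sum_{k<n}\xi_k=o(n^{-\kappa})$. Thus $\Delta_n=\|Q_n-Q^\dagger\|$ satisfies
$$\Delta_n\le\frac\beta n\sum_{k=1}^{n-1}\Delta_k+Cn^{-\kappa}$$
for a finite random $C$. Since $\sum_{k=1}^{n-1}k^{-\kappa}\le n^{1-\kappa}/(1-\kappa)$, induction gives $\Delta_n\le C\big(1-\frac{\beta}{1-\kappa}\big)^{-1}n^{-\kappa}$. Finally, $\|J_n-J(r)\|\le\|W\|\Delta_n$. ∎

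**Remark 3.** The estimates $w_n$ in [3, Section VI] lie in $[1,1/(1-\alpha)]$ and converge to $w^*$ regardless of the iterates $Q_n$. Taking $\theta_n\equiv w_n$ and $W_n=I$ shows that [3, Theorem 5] holds without its boundedness assumption.

## V. Relation between Signed Relaxations and Arbitrary Reductions

In this section, we prove the converse of the last statement of Lemma 2. We first record some properties of the value. The second identity in (a) is potential-based shaping [15].

**Lemma 3.** *In any model, the following hold.*

*(a) $J$ is Lipschitz, $J(tr)=tJ(r)$ for $t\ge0$, and $J(r+Mz)=J(r)+z$.*

*(b) For each selection $\pi$, there is a payoff $r^\pi$ vanishing on $\pi$ such that $J(r)=M_\pi^{-1}r_\pi$ for all $r$ near $r^\pi$.*

*(c) If $J(r+tr_0)=J(r)$ for all $r$ and all real $t$, then $r_0=0$.*

*Proof.* Part (a) follows from (1) and the contraction property of the Bellman operator.

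For (b), let $r^\pi(i)$ be $0$ at the selected entry, $1$ in the rest of its row, $-1$ in the rest of its column, and $0$ elsewhere. For $r$ near $r^\pi$, the vector $z=M_\pi^{-1}r_\pi$ is small. Then $r-Mz$ vanishes on $\pi$, and the selected entries are still saddle points. So $z$ solves (1).

For (c), part (b) gives $M_\pi^{-1}(r_0)_\pi=0$ for every $\pi$. ∎

**Lemma 4.** *Every reduction has exactly as many states and triples as the given game. Moreover, there are invertible linear maps $L,W$ such that*
$$J(r)=W\bar J(Lr)\ \text{ for all }r,\qquad \bar M=LMW.\tag{5}$$

*Proof.* Put $\bar r=\Lambda(0)$, $\bar z=\bar J(\bar r)$ and $A=\bar r-\bar M\bar z$. Then $\bar J(A)=0$ and $\Phi(\bar z,0)=0$. Let $L_0$ be the derivative of $\Lambda$ at $0$, and let $W,R$ be the two partial derivatives of $\Phi$ at $(\bar z,0)$. By Lemma 3(a), as $t\downarrow0$,
$$\bar J(\Lambda(tr))=\bar z+\bar J(A+tL_0r)+o(t),\qquad \bar J(A+tL_0r)=O(t).$$
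Apply (2) to $tr$, divide by $t$ and put $\lambda=1/t$. This gives
$$J(r)=\lim_{\lambda\to\infty}W\bar J(\lambda A+L_0r)+Rr.\tag{6}$$

Suppose that $\mu W=0$ for a row vector $\mu$. Then $\mu J(r)=\mu Rr$. By Lemma 3(b), the linear forms $\mu M_\pi^{-1}r_\pi$ and $\mu Rr$ coincide for every $\pi$. The given game has two disjoint selections, so these forms vanish and $\mu=0$. Thus $W$ is onto. The reduction has at most $|S|$ states, so $W$ is invertible.

Set $L=L_0+\bar MW^{-1}R$. By Lemma 3(a), equation (6) becomes
$$J(r)=\lim_{\lambda\to\infty}W\bar J(\lambda A+Lr).$$
If $Lr_0$ is a multiple of $A$, possibly zero, then replacing $r$ by $r+tr_0$ leaves this limit unchanged. Hence $r_0=0$ by Lemma 3(c). In particular, $L$ is injective, and it is bijective by the bound on the number of triples. Taking $r_0=L^{-1}A$ now gives $A=0$. This proves the first identity in (5).

Finally, for any $z$, put $r_0=L^{-1}\bar Mz-MWz$. Then
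$$J(r+tr_0)=W\bar J(Lr+t\bar Mz)-tWz=J(r).$$
So $r_0=0$, which is the second identity. ∎

Let $\mathcal Z=\{r:\mathrm{val}[r(i)]=0\text{ for all }i\}$, and define $\bar{\mathcal Z}$ in the same way for the reduction. These are the zero sets of $J$ and $\bar J$. Therefore (5) gives $L\mathcal Z=\bar{\mathcal Z}$.

The Shapley–Snow theorem [16] states that the value of a matrix equals the determinant of some square submatrix divided by the nonzero sum of its cofactors. In particular, a matrix of value zero has a vanishing minor.

**Lemma 5.** *There are a bijection $\sigma$ between the two sets of triples and nonzero numbers $\theta(e)$ such that $(Lr)(\sigma e)=\theta(e)r(e)$. Two triples belong to the same state if and only if their images do.*

*Proof.* In either model, let $F_\pi=\{r:r_\pi=0\}$. We claim that the $F_\pi$ are exactly the subspaces of codimension $|S|$ that have a nonempty relatively open subset in the zero set. They have this property by Lemma 3(b).

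Conversely, let $F$ have the property, and let $F^i$ be its projection onto the entries of state $i$. The product of all minors of $r(i)$ vanishes on an open subset of $F$. Hence one of these minors vanishes identically on $F^i$, and $F^i$ is a proper subspace. Since $F\subseteq\prod_iF^i$ has codimension $|S|$, equality holds and each $F^i$ is a hyperplane.

The linear form defining $F^i$ divides the minor that vanishes on it. A determinant is an irreducible polynomial in its entries, so this minor has size one. This proves the claim.

It follows that $L$ maps the subspaces $F_\pi$ bijectively onto their counterparts. Given a triple $e$, choose selections with $\pi\cap\pi'=\{e\}$. Then $F_\pi+F_{\pi'}=\{r:r(e)=0\}$. Its image is a sum of coordinate subspaces and has codimension one, so it is a coordinate hyperplane. This gives $\sigma$ and $\theta$.

Both $\sigma$ and $\sigma^{-1}$ carry selections to selections. Two distinct triples share a state exactly when no selection contains both, which proves the last assertion. ∎

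The zero sets are products over states and contain the origin. We can therefore examine $L$ one state at a time.

**Lemma 6.** *Let $\ell$ be a bijection between two spaces of matrices that rearranges the entries and multiplies them by fixed nonzero numbers. Suppose that $\mathrm{val}[\ell(A)]=0$ if and only if $\mathrm{val}[A]=0$. After renaming rows and columns, either $\ell(A)$ or $-\ell(A)^T$ is identically equal to $\big(a(u)b(v)A(u,v)\big)_{u,v}$, with $a,b>0$.*

*Proof.* The set $\{\mathrm{val}>0\}$ is star-shaped about the all-ones matrix, and $\{\mathrm{val}<0\}$ is star-shaped about its negative. They are thus the two components of the complement of the zero set, and $\ell$ either preserves or interchanges them. In the second case, replace $\ell(A)$ by $-\ell(A)^T$. We may now assume that $\ell$ preserves the sign of the value.

Take the matrix from the proof of Lemma 3(b), with its saddle point at an entry $e$. Raising this entry makes the value positive. The same happens to the value of its image, so the multiplier $\theta(e)$ is positive by monotonicity.

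A nonnegative matrix has value zero exactly when it has a zero column. Apply this to matrices with entries in $\{0,1\}$. It follows that a set of entries contains a column if and only if its image does, so columns are mapped onto columns. Nonpositive matrices show in the same way that rows are mapped onto rows. After renaming, $\ell(A)(u,v)=\theta(u,v)A(u,v)$.

Now choose two rows and two columns, and number them $1,2$. Let $A$ equal $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ on their intersection, $1$ in the rest of the two rows, $-1$ in the rest of the two columns, and $0$ elsewhere. For both $A$ and $\ell(A)$, the value has the same sign as the value of the $2\times2$ submatrix, since each agent can use its optimal strategy for that submatrix. The submatrix of $A$ has value zero. Hence so does that of $\ell(A)$, that is,
$$\frac{\theta_{11}\theta_{22}-\theta_{12}\theta_{21}}{\theta_{11}+\theta_{12}+\theta_{21}+\theta_{22}}=0.$$
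The positive matrix $\theta$ therefore has rank one. ∎

**Theorem 3.** *Up to a renaming of states and actions, the reductions of a game are exactly the models of its signed relaxations.*

*Proof.* One direction is Lemma 2. For the other, Lemmas 5 and 6 show that, after renaming, $L=\Theta$ with $\theta$ as in (3). They also show that the roles are exchanged exactly where $\theta<0$. By (5), the matrix of the reduction is $\bar P=E-\Theta MW$. It is nonnegative with row sums below one because the reduction is a model. ∎

## VI. The Smallest Discount Factor

Let $\beta^*(s)$ be the infimum of the factors of signed relaxations with signs $s$, with $\beta^*(s)=1$ if there are none. By Theorem 3,
$$\alpha^*=\min_{s\in\{\pm1\}^S}\beta^*(s).\tag{7}$$
The infimum over role-preserving reductions is $\beta^*(\mathbf 1)$.

### A. A convex program for fixed signs

For each $g\in\mathbb R^S$, the system
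$$\max_{u,v}\ s_i\,(Mc)(i,u,v)=g(i),\qquad i\in S,\tag{8}$$
has a unique solution $c$. Indeed, it reads $c(i)=g(i)+\min_{u,v}(Pc)(i,u,v)$ if $s_i=1$, and $c(i)=-g(i)+\max_{u,v}(Pc)(i,u,v)$ otherwise. This is the fixed point equation of a contraction.

Let the $j$th column of $W^s$ solve (8) for the $j$th unit vector. For $e=(i,u,v)$, put $Z(e,j)=s_i(MW^s)(e,j)$. Then $Z(e,j)\le0$ for $j\ne i$.

**Theorem 4.** *Let $\beta<1$. A signed relaxation with signs $s$ and factor at most $\beta$ exists if and only if there are positive numbers $a_i(u),b_i(v),h_i$ such that, for every $e=(i,u,v)$,*
$$a_i(u)b_i(v)Z(e,i)h_i\le1,\qquad \frac{1-\beta}{a_i(u)b_i(v)h_i}+\sum_{j\ne i}|Z(e,j)|\frac{h_j}{h_i}\le Z(e,i).\tag{9}$$
*These constraints define a convex set in the logarithms of $a,b,h$ and $1-\beta$.*

*Proof.* The system is infeasible if some $Z(e,i)\le0$. Otherwise, its left sides are sums of exponentials of affine functions of the logarithms, which gives convexity.

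The inequalities (9) say precisely that $(\theta,W^s\mathrm{diag}(h))$ is a signed relaxation with factor at most $\beta$. It remains to bring any signed relaxation $(\theta,W)$ with factor at most $\beta$ into this form.

Put $\bar M=\Theta MW=E-\bar P$, and let $X$ solve
$$X(i,j)=\delta_{ij}+\min_{u,v}(\bar PX)((i,u,v),j).$$
Iterating this contraction from zero shows that $X\ge I$. Also,
$$\max_{u,v}(\bar MX)((i,u,v),j)=\delta_{ij},\tag{10}$$
so $P'=E-\bar MX\ge0$.

Fix a selection $\pi$. The positive row vector $x=\mathbf 1^T\bar M_\pi^{-1}$ satisfies $x(I-P'_\pi)=\mathbf 1^TX>0$. Hence $\rho(P'_\pi)<1$, and
$$g=(I-P'_\pi)^{-1}\bar M_\pi\mathbf 1>0.$$
Since $I-P'_\pi=\bar M_\pi X$, we have $Xg=\mathbf 1$, and therefore $g\le\mathbf 1$. It follows that
$$P'g=Eg-\bar M\mathbf 1\le Eg-(1-\beta)\mathbf 1\le\beta Eg.$$
Thus the weights $\theta(i,u,v)/g(i)$ and the matrix $WX\,\mathrm{diag}(g)$ form a signed relaxation with factor at most $\beta$.

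By (10), the $j$th column of $WX$ solves (8) with a right side that is positive at $j$ and zero elsewhere. By uniqueness and homogeneity, it is a positive multiple of the $j$th column of $W^s$. ∎

### B. The effect of exchanging roles

A common lower bound on the transition probabilities can be subtracted from them. This is the classical use of Doeblin's condition. The next lemma shows that an upper bound serves the same purpose between states of opposite sign.

**Lemma 7.** *Let $S$ be partitioned into blocks. Suppose that the probability $K(B,C)$ of moving from block $B$ to block $C$ depends neither on the state in $B$ nor on the actions, and let $s$ be constant on blocks. Over the triples $e$ at states of $B$, put*
$$m(B,j)=\begin{cases}\min_e p(j|e),&s_j=s_B,\\ \max_e p(j|e),&s_j\ne s_B,\end{cases}\qquad \hat K^s(B,C)=\Big|K(B,C)-\sum_{j\in C}m(B,j)\Big|.$$
*Then $\beta^*(s)\le\alpha\rho(\hat K^s)$.*

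*Proof.* We may assume that $\alpha\rho(\hat K^s)<1$. On vectors that are constant on blocks, $M$ acts as the invertible matrix $I-\alpha K$. So there is a matrix $X$ with $(MX)(e,j)=\alpha m(B,j)$ whenever $e=(i,u,v)$ and $i\in B$. Then
$$s_i\,\big(M(I+X)\big)(e,j)\,s_j=\delta_{ij}-\alpha\,|p(j|e)-m(B,j)|.$$
The absolute values sum to $\hat K^s(B,C)$ over $j\in C$.

For $\rho(\hat K^s)<\lambda<1/\alpha$, the positive vector $h=\sum_{k\ge0}(\hat K^s/\lambda)^k\mathbf 1$ satisfies $\hat K^sh\le\lambda h$. Regard $h$ as a function of the state. Then $\theta(i,u,v)=s_i/h_i$ and $W=(I+X)\,\mathrm{diag}(s_jh_j)$ form a signed relaxation with factor at most $\alpha\lambda$. ∎

We now construct games for which this bound is exact. A *block game* is specified by:

- a stochastic matrix $K$ with zero diagonal on a finite set $\mathcal B$;
- an integer $N\ge3$;
- multipliers $f(B,C)\in[\frac1{N-1},N-1]$ for $B,C\in\mathcal B$.

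For $f$ in this range, define a probability vector on $\mathbb Z_N=\{0,\dots,N-1\}$ by
$$q_f(k)=\min\Big\{1,\tfrac{(1+f)(k+1)}N\Big\}-\min\Big\{1,\tfrac{(1+f)k}N\Big\}.$$
Its largest entry is $(1+f)/N$ and its smallest entry is $0$.

The states are $S=\mathcal B\times\mathbb Z_N$, and the action sets are $U=S$ and $V=\{1,2\}$. If agent 1 plays $u=(C_0,k_0)$ at a state of block $B$, the next state is $(C,k)$ with probability
$$K(B,C)\,q_{f(B,C)}(k-k_0)\ \text{ if }C=C_0,\qquad K(B,C)/N\ \text{ otherwise}.$$
Agent 2 affects only the payoffs.

For arbitrary signs, which need not be constant on blocks, and for $i\in B$, $j\in C$, put
$$K^s(i,j)=\frac{K(B,C)}N\cdot\begin{cases}1,&s_i=s_j,\\ f(B,C),&s_i\ne s_j.\end{cases}$$
If $s$ is constant on blocks, then $K^s(i,j)=\hat K^s(B,C)/N$, and so $\rho(K^s)=\rho(\hat K^s)$.

The next proof uses a vector that gives positive occupancies under every selection, as in the dual description of hidden K-matrices [10, Theorem 3.15].

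**Lemma 8.** *In a block game, every signed relaxation with signs $s$ has factor $\beta\ge\alpha\rho(K^s)$.*

*Proof.* Let $\pi_0$ select $(i,i,1)$ at each state $i$. Under $\pi_0$, the next state is uniform within its block.

Fix $\beta<\beta'<1$. The row vector $x=\mathbf 1^T\sum_{k\ge0}(\bar P_{\pi_0}/\beta')^k$ is positive and satisfies $x\bar P_{\pi_0}\le\beta'x$. Put $\nu=x\bar M_{\pi_0}$. For every selection $\pi$,
$$x_\pi:=\nu\bar M_\pi^{-1}\ge\nu\ge(1-\beta')x.\tag{11}$$
Let $y_\pi(i)$ be $x_\pi(i)$ times the weight $\theta$ of the triple selected at $i$. Since $\bar M=\Theta MW$, the matrix $W$ is invertible and $y_\pi M_\pi=\nu W^{-1}$. This vector does not depend on $\pi$. Write $y=y_{\pi_0}$, and note that $s_iy(i)=|y(i)|>0$.

Fix a state $j$, and let $C$ be its block. Let $\pi$ agree with $\pi_0$ on $C$. At each $i\notin C$, let $\pi$ use an action $u\in C$ that minimizes the probability of moving to $j$ if $s_i=s_j$, and maximizes it otherwise. Then $D=P_\pi-P_{\pi_0}$ satisfies
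$$D(i,j)=-\alpha s_is_jK^s(i,j)\quad\text{for all }i.$$

Each row of $D$ is supported on $C$ and sums to zero. The rows of $P_\pi$ indexed by $C$ are identical. Hence $DP_\pi=0$, and
$$(y+yD)M_\pi=yM_{\pi_0}.$$
It follows that $y_\pi=y+yD$, and so
$$s_jy_\pi(j)=|y(j)|-\alpha\sum_i|y(i)|K^s(i,j).$$

The selections $\pi$ and $\pi_0$ use the same triple at $j$. By (11), the left side is therefore at least $(1-\beta')|y(j)|$. As $j$ was arbitrary, $\alpha|y|K^s\le\beta'|y|$. The vector $|y|$ is positive, so $\alpha\rho(K^s)\le\beta'$. Now let $\beta'\downarrow\beta$. ∎

The *veto game* is the block game with two blocks and $f\equiv1/(N-1)$. Play alternates between the blocks. At each stage, agent 1 may exclude one state of the next block, and the successor is uniform among the remaining states.

**Theorem 5.** *In the veto game, for every $\alpha\in(0,1)$,*
$$\beta^*(\mathbf 1)=\alpha\qquad\text{and}\qquad\alpha^*=\frac{\alpha}{N-1}.$$
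*The second value is attained by exchanging the roles on one block.*

*Proof.* The matrix $K^{\mathbf 1}$ is stochastic. So Lemma 8 gives $\beta^*(\mathbf 1)\ge\alpha$, and the game itself attains this bound.

For all $s$, we have $K^s\ge K^{\mathbf 1}/(N-1)$. Lemma 8 and (7) give $\alpha^*\ge\alpha/(N-1)$. When the two blocks have opposite signs, both rows of $\hat K^s$ sum to $1/(N-1)$. The construction in Lemma 7, with $h=\mathbf 1$, then has factor $\alpha/(N-1)$. ∎

### C. Hardness of choosing the signs

We reduce from positive one-in-three satisfiability, which is NP-complete [17, problem LO4]. An instance consists of $m$ clauses, each a set of three variables. It asks for a $0/1$ assignment in which every clause contains exactly one $1$. We may assume that every variable occurs in a clause.

**Theorem 6.** *Fix rational $\alpha,\varepsilon\in(0,1)$. Given a game with rational transition probabilities and discount factor $\alpha$, it is NP-hard to distinguish $\alpha^*=\alpha$ from $\alpha^*\le\varepsilon\alpha$. This holds even if only one agent affects the transitions.*

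*Proof.* Fix an integer $\lambda\ge2/\varepsilon$, and put
$$\mu=\lambda^8,\qquad\delta=\frac1{16m\mu^4},\qquad N=\frac8{\delta^2}.$$

*Construction.* Each block is labelled by a variable or by one of two further symbols, $\bot$ and $\top$. For each clause $\{x,y,z\}$, create two directed cycles of eight new blocks each. Label the blocks of each cycle, in order,
$$\bot,\ x,\ \bot,\ y,\ \bot,\ z,\ \bot,\ \top.$$
The cycle edges leaving $\bot$ have multiplier $1$. The edges leaving $x,y,z,\top$ have multipliers
$$\mu^2,\ \mu^2,\ \mu^2,\ \mu^{-3}\ \text{ in the first cycle},\qquad \mu^{-2},\ \mu^{-2},\ \mu^{-2},\ \mu\ \text{ in the second}.$$

For distinct blocks $B,C$ with the same label, put $K(B,C)=\delta$ and $f(B,C)=N-1$. The remaining probability in each row of $K$ goes to the cycle edge. There are $16m$ blocks, so this probability is at least $1/2$. Pairs with $K(B,C)=0$ receive multiplier $1$.

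All multipliers are admissible because $N-1\ge\mu^3$. The resulting block game has size polynomial in $m$.

Call $s$ *consistent* if all states with the same label have the same sign. For consistent $s$, let $t_x=1$ if label $x$ and label $\bot$ have different signs, and $t_x=0$ otherwise. Define $t_\top$ in the same way, and put $\tau=t_x+t_y+t_z$ for a clause $\{x,y,z\}$. In the two cycles of this clause, the products of the multipliers on edges joining opposite signs are
$$\mu^{2\tau-3t_\top}\qquad\text{and}\qquad\mu^{t_\top-2\tau}.\tag{12}$$

*Case I: the instance has a solution.* Choose consistent signs for which $t$ is this solution and $t_\top=1$. Then
$$\hat K^s\le G+\delta\mathbf 1\mathbf 1^T,$$
where $G$ is supported on the cycle edges. Its entry is the multiplier if the edge joins opposite signs, and $1$ otherwise.

By (12), the entries of $G$ around each cycle have product $\lambda^{-8}$. So there is a positive vector $h$ with $Gh=h/\lambda$ whose minimum on each cycle is $1$. Along a cycle edge, $h(C)=h(B)/(\lambda G(B,C))$. Each cycle has just one entry of $G$ below $1$, and that entry is at least $\mu^{-3}$. Hence $h\le\mu^3\mathbf 1$, and
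$$\hat K^sh\le\Big(\frac1\lambda+16m\delta\mu^3\Big)h\le\frac2\lambda h.$$
Lemma 7 gives $\alpha^*\le\varepsilon\alpha$.

*Case II: the instance has no solution.* By Lemma 8 and (7), it suffices to prove that $\rho(K^s)\ge1$ for every $s$.

Suppose first that $s$ is not consistent. Every label occurs on at least two blocks, so there are two distinct blocks with the same label on whose union $s$ is not constant. One of them contains a state $i$ whose sign is opposite to that of at least half of the other block. Indeed, if one block contains both signs, choose $i$ there against a majority sign of the other. If neither does, any $i$ will do. Therefore
$$\rho(K^s)^2\ge(K^s)^2(i,i)\ge\frac N2\Big(\frac{\delta(N-1)}N\Big)^2\ge\frac{N\delta^2}8=1.$$

If $s$ is constant, then $K^s$ is stochastic and $\rho(K^s)=1$.

It remains to consider signs that are consistent but not constant. If $t_\top=0$, some variable has $t_x=1$, and so some clause has $\tau\ge1$. If $t_\top=1$, some clause has $\tau=0$ or $\tau\ge2$, since there is no solution. In each case, one of the products (12) is at least $\mu$. The corresponding cycle gives
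$$\rho(K^s)^8=\rho(\hat K^s)^8\ge2^{-8}\mu\ge1.$$
Hence $\alpha^*=\alpha$. ∎

**Remark 4.** The transitions constructed above do not depend on $\alpha$. Take $\varepsilon=1/2$ and let $\alpha$ be part of the input. It is then NP-hard to tell whether the shortest effective horizon $1/(1-\alpha^*)$ is at most $2$ or equals $1/(1-\alpha)$, even when the latter is exponential in the number of states.

## VII. Examples and Results

Table I compares three transition structures. Its entries are exact.

| Game | Relaxation of [3] | All role-preserving reductions | All reductions |
|---|---|---|---|
| Big Match | $\alpha$ | $0$ | $0$ |
| Veto game | $\alpha$ | $\alpha$ | $\alpha/(N-1)$ |
| Choice game | $\alpha$ | $\alpha$ | $\alpha$ |

*Table I. Infimum of the attainable discount factors.*

Each of the three games has an action pair without a self-loop. So $w^*=1$, which gives the first column.

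The Big Match has an active state $0$ and absorbing states $1,2$. At state $0$, the actions $(1,v)$ lead to state $v$, and the actions $(2,v)$ stay at $0$. Take $W=\mathrm{diag}(1,\eta,\eta)$ with $0<\eta<1$. Take $\theta(0,1,v)=1$, $\theta(0,2,v)=1/(1-\alpha)$, and $\theta=1/(\eta(1-\alpha))$ at the absorbing states. The only nonzero entries of $\bar P$ are $\bar P((0,1,v),v)=\alpha\eta$. Letting $\eta\downarrow0$ gives the first row.

The second row is Theorem 5. It also shows a gain in learning with step-sizes $1/(n+1)$. For $r\equiv1$ and $Q_0=0$, the algorithm of [3] with $w=w^*=1$ has error
$$\frac1{1-\alpha}\prod_{k=1}^n\Big(1-\frac{1-\alpha}k\Big)\asymp n^{-(1-\alpha)}.$$
With the roles exchanged on one block, the factor is below $1/2$. Theorem 2 then gives error $O(n^{-\kappa})$ for every $\kappa<1/2$ and every payoff. The exponent does not depend on $\alpha$, although the constant may.

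The choice game is the block game with two blocks and $f\equiv N-1$, in which agent 1 may choose the successor. Here $K^s\ge K^{\mathbf 1}$ for all $s$. Lemma 8 shows that no reduction lowers its discount factor.

## VIII. Conclusions

We have determined all games, no larger than a given zero-sum stochastic game, to which it can be reduced by differentiable transformations. They arise from a relaxation matrix, product weights on the actions, and an exchange of roles at some states. The exchange can shorten the horizon by an arbitrarily large factor when nothing else shortens it. Once the exchanged states are fixed, a convex program gives the smallest discount factor, while the unrestricted problem is NP-hard to approximate within any constant factor.

Our lower bounds concern reductions whose transitions are fixed before the payoffs are known. They do not bound the running time of other algorithms. The learning algorithm requires a signed relaxation or a consistent estimate of one, and the sample cost of that estimate remains to be studied.
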